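# AN ALGORITHM FOR OPTIMAL INDEPENDENT ASSIGNMENTS WITH REAL WEIGHTS USING $n^{5/3+o(1)}$ INDEPENDENCE QUERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The independent assignment problem with $n$ arcs, or equivalently weighted matroid intersection on $n$ elements, is solved exactly with an expected number $n^{5/3+o(1)}$ of independence queries. The weights are arbitrary real numbers and do not enter the bound. The algorithm is randomized, always correct, and takes an expected polynomial number of steps in a model of exact real computation.

## Introduction

Iri and Tomizawa [1] showed that an optimal independent assignment can be built by successive shortest-path computations in an auxiliary graph. For $n$ arcs and matroids of rank $r$, their method can be run with $O(nr^2)$ independence queries, as can those of [2], [3]. This is still the bound recorded in [4] for algorithms whose cost does not depend on the weights.

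More is known for integer weights bounded by $W$. After the scaling methods [5], [6] and the cutting-plane method [7], Ene and Nguyen [4] reached $\tilde O(nr\log W)$ independence queries. Tu [8] obtained $\tilde O(nr^{3/4}\log W)$ queries to the stronger rank oracle. He asked whether a subquadratic bound is possible with independence queries, and whether the dependence on $W$ can be removed. Without weights, $\tilde O(nr^{3/4})$ independence queries suffice [9].

We shall answer both questions by a randomized algorithm that makes $n^{1+o(1)}\min\{r,n^{2/3}\}$ independence queries in expectation. For $r$ proportional to $n$, this lowers the weight-independent exponent from $3$ to $5/3$, below every bound quoted above. For $r<n^{8/9}$, the bound of [9] remains smaller in the unweighted case. We count arithmetic operations, comparisons, exponentials and draws of uniform or exponential random variables as single steps, and make no claim about bit complexity.

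The algorithm first finds a potential that is exactly optimal for a slightly perturbed problem. It does so by scaling, but crosses long ranges of scales recursively, on small sets of elements. It then removes the perturbation by shortest paths, each found with almost linearly many queries.

Several ideas are borrowed. The random process of §5 is modelled on Hamiltonian and rejection-free samplers [10], [11]. The scaling has antecedents in Tardos's fixing of variables [12] and in expander pruning [13]. The shortest-path method uses directed low-diameter decompositions [14], [15], a search in the style of Thorup [16], and the refinement of approximate distances by intervals [17]; a related reduction to acyclic graphs is given in [18].

## 1. Preliminaries on Matroids

We assume that $n$ is large. The symbol $\tilde O$ hides powers of $\log n$, even for sets much smaller than $n$. "With high probability" means with failure probability at most $n^{-c}$, for any desired constant $c$. All randomized subroutines succeed in this sense. We write $b(S)=\sum_{v\in S}b_v$.

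The following facts are used without proof; see [19] for (I), (II) and (IV).

(I) An element of an ordered matroid is in the greedy base if and only if its predecessors do not span it. Moving one element in the order changes this base by at most one exchange, which involves that element.

(II) A base has maximum weight if and only if no single exchange improves it. The bases of maximum weight are the bases of a matroid.

(III) Let $B$ be a base, and let $u_i\in B$, $v_i\notin B$ be distinct. If $B-u_i+v_j$ is a base for $i=j$ but not for $i<j$, then exchanging all the $u_i$ for all the $v_i$ gives a base [1, Lemma 2].

(IV) The intersection of the independent-set polytopes of two matroids is integral. A common base of maximum weight $w$ maximizes $q$ in the first matroid and $w-q$ in the second, for some vector $q$.

(V) Given a base $B$, an ordered subset of $B$ and $v\notin B$, the first element of the subset on the circuit in $B+v$, if any, is found with $O(\log n)$ queries [20].

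(VI) A common independent set within $2\varepsilon n$ of the maximum cardinality is found by $O(\varepsilon^{-2})$ computations of maximum-weight bases [21].

(VII) Let a multigraph have $n^{O(1)}$ edges with weights in $[1/n,1]$. In polynomial time one can list a distribution on spanning forests with the following property. For each edge $f$, the expected total weight of the edges whose forest path uses $f$ is at most $\alpha=O(\log^3 n)$ times the weight of $f$ [22], [23].

The first lemma is Eppstein's reduction [24], stated for matroids.

**Lemma 1.** Let $Z$ be a subset of an ordered matroid on $N$ elements. With $O(N)$ queries one finds a minor on at most $2|Z|$ elements, including $Z$, such that, however the elements of $Z$ are moved, the greedy base consists of the contracted elements and the greedy base of the minor.

Hence $N'$ successive moves can be followed with $\tilde O(N+N')$ queries if the elements to be moved are listed in advance. Each new position may be chosen at the time of the move, knowing the greedy base for every possible position.

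*Proof:* Let $B'$ and $B''$ be the greedy bases with $Z$ placed first and last, respectively. By (I), the elements of $B'-Z$ are always chosen, and those outside $B''\cup Z$ never are. Contract the former and delete the latter. At most $|B''-Z|-|B'-Z|\le|Z|$ elements remain outside $Z$. For the second statement, apply this to the first half of the list and then to the second half, recursively. A single move takes place in a minor with at most two elements. ∎

## 2. Statement of the Problem

An *independent matching* of a bipartite graph is a matching whose end vertices are independent in two given matroids, one on each side. An *optimal independent assignment* has least weight among the independent matchings of largest cardinality.

Declaring arcs with a common end to be parallel carries both matroids over to the arc set. Let $r$ be the smaller rank. Add $r$ free elements of weight zero, truncate both matroids to rank $r$, and subtract each original weight from a sufficiently large constant. This at most doubles $n$ and gives the following problem:

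> Given matroids $M_1,M_2$ of rank $r$ on an $n$-element set $E$ that have a common base, and given $w\in\mathbb R^E$, find a common base of maximum weight.

The same padding reduces the maximum-weight common independent set problem to this form.

**Theorem 1.** For arbitrary real weights, a randomized algorithm solves this problem, always correctly, with an expected number $n^{1+o(1)}\min\{r,n^{2/3}\}$ of independence queries. Its expected number of other steps, in the real model above, is polynomial in $n$.

Let $f_i(q)$ be the maximum $q$-weight of a base of $M_i$, and put

$$G(q)=f_1(q)+f_2(w-q).\tag{2.1}$$

By (IV), the minimum of $G$ is the optimal weight. By (II), its minimizers are described by difference constraints with right-hand sides $0$ or $w_u-w_v$. One minimizer therefore has $\|q\|_\infty\le2n\|w\|_\infty$.

## 3. Convex Functions associated with a Pair of Matroids

**Definition 1.** A function on $\mathbb R^U$ is *admissible* if it has the form

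$$F(x)=f_1'(a+x)+f_2'(a'-x)+\sum_{v\in U}\psi_v(x_v).\tag{3.1}$$

Here $f_i'$ is the maximum base weight in a minor of $M_i$ on a set $\bar U\supseteq U$, the vector $x$ is extended by zeros, and the $\psi_v$ are explicit convex piecewise linear functions. The *size* of $F$ is $|\bar U|$.

Break ties by a fixed order, and let $B_1,B_2$ be the greedy bases at $x$. Then $z_F(x)=1_{B_1}-1_{B_2}+\psi'(x)$, restricted to $U$ and with right derivatives, is a subgradient. Every subgradient at $x$ is a convex combination of values of $z_F$ at points arbitrarily close to $x$.

By Lemma 1, fixing the coordinates outside $S\subseteq U$ gives, up to a constant, an admissible function of size at most $3|S|$. Preparing it takes $O(|\bar U|)$ queries.

The next lemma collects familiar properties of L$^\natural$-convex functions [25].

**Lemma 2.** Let $F$ be admissible, $z=z_F$ and $S\subseteq U$.

(a) When $t1_S$ with $t\ge0$ is added to $x$, the entries of $z$ do not decrease on $S$ and do not increase elsewhere. The total decrease is at most the total increase.

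(b) If $\theta\ge0$, and $y-x$ is at least $\theta$ on $S$ and at most $\theta$ elsewhere, then $z(y)(S)\ge z(x)(S)$. If all three hypotheses are strict, $z(x)$ may be replaced by any subgradient at $x$. The statement also holds with all inequalities reversed.

(c) If $c$ is obtained by truncating the entries of $y-x$ to $[-t,t]$, then $F(x)+F(y)\ge F(x+c)+F(y-c)$.

*Proof:* (a) In the first order, elements of $S$ lose predecessors and the others gain them. In the second order the opposite happens. Use (I), the constant size of bases, and the convexity of $\psi_v$.

(b) The greedy bases are unaffected by adding a constant on all of $\bar U$. So we may pass from $x$ to $y$ by raising sets that contain $S$ or are contained in $S$. As in (a), no such step decreases $|B_1\cap S|-|B_2\cap S|$. Nor does $\psi'$ decrease on $S$.

(c) With $d=y-x-c$, the difference of the two sides is
$$\int_0^1c\cdot\big(z(x+sc+d)-z(x+sc)\big)\,ds .$$
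The vector $c$ is a nonnegative combination of the vectors $1_{\{y-x>\theta\}}$ and $-1_{\{y-x<-\theta\}}$ with $0<\theta<t$. Each contributes a nonnegative amount, by (b) with threshold zero. ∎

**Definition 2.** A point $q$ is a *$(\Delta,\kappa)$-solution of $F$ at scale $\sigma$* if, at some $\tilde x$ with $\|\tilde x-q\|_\infty\le\sigma$, there is a subgradient $e+s$ with $\|e\|_\infty\le\Delta$ and $\|s\|_1\le\kappa$. We call $\tilde x$ a *witness*.

**Definition 3.** A set $Z\subseteq E$ is *$\sigma$-separated at $q$* if, in each of the two lists $q$ and $w-q$, every value on $Z$ differs by more than $2\sigma$ from every value off $Z$.

Within distance $\sigma$ of such a point, the order between $Z$ and $E-Z$ is fixed. By (I), $G$ is there the sum of a function of the coordinates in $Z$ and a function of the others, and $z_G(Z)$ is constant.

## 4. Shortest Paths in the Auxiliary Graph

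Let $B_1$ maximize $q$ in $M_1$ and let $B_2$ maximize $w-q$ in $M_2$. The *auxiliary graph* has vertex set $E$ and two kinds of arcs $(u,v)$, both of nonnegative length:

- if $u\in B_1$, $v\notin B_1$ and $B_1-u+v$ is a base of $M_1$, an arc of length $q_u-q_v$;
- if $u\notin B_2$, $v\in B_2$ and $B_2+u-v$ is a base of $M_2$, an arc of length $(w-q)_v-(w-q)_u$.

To *relax* from $X$ to $Y$ is to lower the label of each $v\in Y$ to the least value of $\mathrm{label}(u)+\mathrm{length}(u,v)$ over $u\in X$, when that is smaller.

This costs $\tilde O(|X|+|Y|)$ queries. For each kind of arc the value is a term in $u$ plus a term in $v$, so sort $X$ by the former. For the first kind, every $v$ finds its first neighbour by (V). For the second, every $u$ in turn lists by (V) those of its neighbours that have not yet been reached.

In this section $\mathcal G$ is any graph with lengths $\ell\ge0$ in which relaxation has this cost, also after reversal of the arcs. The property survives taking induced subgraphs, adding a constant to all lengths, and reweighting by potentials. The *distance* of a vertex is the least sum of an initial label and the length of a path from the labelled vertex.

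The next lemma adapts the decomposition of [14], [15].

**Lemma 3.** Suppose that in every induced subgraph $\mathcal G[X]$ and its reverse, distances up to $R\log^{O(1)}n$ from nonnegative labels can be found with $\tilde O(|X|)$ queries. Then $\tilde O(|U|)$ queries give a random ordered partition of $U$ in which each arc $e$ goes backward with probability at most $\ell(e)/R$. With high probability, any two vertices of a part are at distance $O(R\log^2n)$ in $\mathcal G[U]$.

*Proof:* Put $R_1=CR\log n$ and $R_2=CR_1\log n$, with $C$ a large constant. We split a set $X$, initially $U$, using balls in $\mathcal G[X]$. Searches from and to $O(\log n)$ random vertices estimate the sizes of all out-balls and in-balls of radius $R_2$ within $0.1|X|$. Call a vertex *out-light* or *in-light* if the corresponding estimate is at most $0.6|X|$, and *heavy* if it is neither. One of the three classes has at least $|X|/3$ vertices.

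Suppose it is the out-light class. List its vertices and give them independent exponential radii of mean $R_1$; with high probability all are below $R_2$. Let $X_i$ be the union of the first $i$ out-balls, which one search computes. Find by bisection the least $i$ with $|X_i|\ge|X|/3$. Split $X$ into $X-X_i$, $X_i-X_{i-1}$, $X_{i-1}$, in this order. Each has at most $0.7|X|$ vertices. An arc $e$ goes backward only if the first ball containing its tail misses its head. By lack of memory, this has probability at most $\ell(e)/R_1$. The in-light case is symmetric.

Suppose it is the heavy class. Heavy vertices are within $2R_2$ of each other. Take the out-ball $X^+$ and the in-ball $X^-$ of one of them, with radius uniform in $[2R_2,3R_2]$. Split $X$ into $X-X^+$, $X^+\cap X^-$, $X^+-X^-$. The middle set contains all heavy vertices and becomes a final part. An arc $e$ goes backward with probability at most $2\ell(e)/R_2$.

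Continue on the non-final sets for $O(\log n)$ levels. ∎

**Lemma 4.** Let all lengths be at least $\varepsilon>0$ and all labels nonnegative. The distances in $\mathcal G[U]$ up to $n^{O(1)}\varepsilon$, with shortest paths, can be found with $\tilde O(|U|)$ queries.

*Proof:* Take $\varepsilon=1$, and let the range be $[0,2^J)$ with $J=O(\log n)$.

<1: Hierarchies> Let $H=(P_0,\dots,P_h)$ be ordered partitions of $U$. Assume that $P_0$ consists of singletons, and that vertices in a part of $P_j$ are within distance $A2^j$ of each other, where $A=\Theta(J\log^2n)$.

A *$j$-cell* is a class of the common refinement of $P_j,\dots,P_h$. The whole set is the only $(h+1)$-cell. The $j$-cells in a $(j+1)$-cell are its *children*, ordered by $P_j$. Form $\mathcal G_H$ by adding $2^j$ to the length of every arc going backward between such children, and by joining all pairs in each $j$-cell ($j\le h$) by shortcuts of length $A2^j$. No distance decreases.

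Relaxation in $\mathcal G_H$ costs only a factor $O(\log n)$ more. Forward arcs are relaxed by repeated halving of the order defined by $H$. Backward arcs are covered by relaxing inside every $(j+1)$-cell with surcharge $2^j$. Shortcuts need no queries.

<2: Exact search in $\mathcal G_H[X]$> Intersect all cells with $X$, and fix a shortest-path forest. The procedure Scan$(C,j,t)$, for a $(j+1)$-cell $C$, assumes that $v\in C$ has its exact label if its distance is below $t$, or if its distance is below $t+2^j$ and it has no parent in $C$. It makes all labels exact in $C$ for distances below $t+2^j$.

First relax from $C$ to $C$. Then visit the children in order, relaxing from earlier to later children by halving the list. Let $\mu$ be the least label of a child when it is visited. If $j\ge1$ and $t-A2^j\le\mu<t+2^j$, call Scan on the child with $(j-1,t)$ and then with $(j-1,t+2^{j-1})$.

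To check the assumption for a child, take a vertex in it of distance below $t+2^j$ whose parent lies in another child. If the parent has distance below $t$, the first relaxation suffices. Otherwise the arc is shorter than $2^j$, so it comes from an earlier child and has been relaxed. It follows that $\mu$ is the least distance in the child whenever either number is below $t+2^j$. By the shortcuts, a child skipped because of $\mu$ has no distance in $[t,t+2^j)$.

Each $j$-cell is thus scanned $O(A)$ times. Hence distances up to $2^h\log^{O(1)}n$ in $\mathcal G_H[X]$, or in its reverse, cost $\tilde O(|X|)$ queries.

<3: Construction> Order $P_0$ arbitrarily, which at most doubles each length. Obtain $P_j$ by applying Lemma 3 with $R=J2^j$ to the graph $\mathcal G_H$ built so far. This multiplies the expected length of an original arc by at most $1+1/J$. After $P_J$, the expected length of $e$ is below $6\ell(e)$.

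Build $O(\log n)$ independent hierarchies. With high probability, every path of a fixed shortest-path forest of $\mathcal G[U]$ is stretched by at most $12$ in one of them.

<4: Exact search in $\mathcal G[U]$> We treat dyadic intervals $[t,t+2^j)$ recursively. All vertices of distance below $t$ have been settled and relaxed into a set $X$ of unsettled vertices, and $X$ contains all those with distance in the interval.

If $j=0$, settle the vertices with label below $t+1$. Otherwise let $X'$ consist of the vertices whose distance from the current labels is below $t+12\cdot2^j$ in some $\mathcal G_H[X]$. It still contains all vertices of the interval. Treat the first half of the interval with $X'$, relax from the newly settled vertices, and treat the second half with the rest of $X'$.

True distances in $X'$ lie in $[t,t+12\cdot2^j)$. So a vertex belongs to at most $12$ such sets for each $j$, and the bound follows. ∎

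**Theorem 2.** In the auxiliary graph, with arbitrary nonnegative real lengths, all distances from given labels can be found with high probability using $n^{1+o(1)}$ queries.

*Proof:* We know a list of $O(n^2)$ positive numbers containing all positive lengths. Let $\mu$ be its least member. Put $\eta=2^{-\sqrt{\log n}}$, and consider an induced subgraph on a set $U$ of $m$ vertices. Let $\lambda^*$ be the least bound, possibly infinite, on the mutual distances within some set of at least $(1-\eta)m$ vertices.

To *test* a number $\lambda$, add $\lambda/n$ to all lengths. For $O(\log n)$ random vertices, find by Lemma 4 the vertices within $2\lambda$ in both directions. The test succeeds if one such set $C$ has at least $(1-\eta)m$ elements. It succeeds with high probability when $\lambda\ge\lambda^*$. As candidates for $\lambda$ take $\mu/3$, and $n$ times each member of the list.

If the largest candidate $\lambda$ fails, then $\lambda^*=\infty$. Apply Lemmas 3 and 4 with lengths $\ell+\lambda$ and $R=n^c\lambda$, for a large constant $c$. With high probability no arc goes backward, and all parts have fewer than $(1-\eta)m$ vertices. Solve the parts recursively in order, relaxing between them by halving the list.

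Otherwise bisection finds a successful $\lambda$ that is the first candidate or follows a failed one. Solve $U-C$ recursively and relax into $C$. The least label $t$ in $C$ is now the least distance in $C$. We may assume it is finite, since otherwise we are done. We shall find all distances in $C$. A relaxation from $C$ and a second recursive call on $U-C$ then finish the work.

If $\lambda=\mu/3$, all distances in $C$ equal $t$. Otherwise $\lambda^*$ exceeds the preceding candidate. Since it lies between some member of the list and $n$ times that member, $\lambda^*\ge\lambda/n$.

Vertices with labels below $t$ are finished; relax from them and delete them. Put $\varepsilon=\lambda/n^c$. By Lemma 4, find the set $X$ of vertices whose distance $\tilde d$ for the lengths $\ell+\varepsilon$ is at most $t+5\lambda$. It contains the shortest paths to $C$, and $\tilde d$ exceeds the true distance by at most $n\varepsilon$. On $X$, the lengths
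$$\ell(u,v)+2\varepsilon+\tilde d(u)-\tilde d(v)$$
are at least $\varepsilon$, and are at most $(n+2)\varepsilon$ on true shortest paths.

Apply Lemma 3 to these lengths with $R=\lambda/n^2$. With high probability no arc of a shortest path goes backward. Closed walks have not become shorter, so the true mutual distances in a part are below $\lambda/n\le\lambda^*$. Thus all parts have fewer than $(1-\eta)m$ vertices. Solve them in order as before.

The cost satisfies
$$T(m)\le\tilde O(m)+2T(\eta m)+\sum_iT(m_i),\qquad\sum_im_i\le m,\quad m_i<(1-\eta)m .$$
For $a=(\log n)^{-1/4}$ we have $2\eta^{1+a}+(1-\eta)^a\le1-a\eta/2$. Hence $T(m)=\tilde O(m^{1+a}/(a\eta))$. ∎

**Lemma 5.** If $B_1\ne B_2$, then $n^{1+o(1)}$ queries give a new triple $(q,B_1,B_2)$ of the same kind with $|B_1-B_2|$ smaller by one.

*Proof:* This is the usual augmentation [1], [5], [8]. Find the distances $d$ from $B_1-B_2$. For any $t\ge0$, replacing $q$ by $q+\min(d,t)$ keeps all lengths nonnegative, so both bases stay optimal. If $B_2-B_1$ were unreachable, this would decrease $G$ without bound. Take for $t$ the distance to $B_2-B_1$.

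There is now a path of length zero from $B_1-B_2$ to $B_2-B_1$. Find one with fewest arcs by Lemma 4, after adding $\mu/(2n)$ to all lengths, where $\mu$ is taken for the new lengths. No arc of length zero skips forward along this path. So (III), applied to the two matroids of optimal bases, permits all its exchanges. ∎

## 5. A Random Process for Finding Small Subgradients

Let $\Phi$ be admissible on $m$ coordinates, with $\Phi(0)=0$ and $\|z\|_\infty\le10$, where $z=z_\Phi$. Put $H=Cm\ln n$ for a large constant $C$. Assume $\Phi\ge-\Gamma$, where $\Gamma=\tilde O(m)$. For a *momentum* $p$ define
$$K(p)=\frac1{20}\sum_v(e^{p_v}+e^{-p_v}).$$

Let $T\le n$ be a positive integer, $h=n^{-4}$ and $N=T/h$. Start from a uniform point $(x_0,p_0)$ of $[0,1]^{2m}$, and repeat the following $N$ times.

(i) Select at most one pair $(v,\pm)$, each with probability $he^{\pm p_v}$.

(ii) If a pair is selected, put $u=\pm1_{\{v\}}/20$ and draw an exponential variable $Y$ of mean one. Replace $x$ by $x+\lambda u$, where
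$$\lambda+\Phi(x+\lambda u)-\Phi(x)=Y.\tag{5.1}$$

(iii) Replace $p$ by $p-hz(x)$. Stop with failure if $\Phi(x)+K(p)>H$.

The left side of (5.1) has slope at least $1/2$, so $\lambda$ is unique and at most $2Y$. Before a failure, $K\le H+\Gamma\le n^2$, so the probabilities in (i) sum to less than one.

**Lemma 6.** Let $\bar z$ be the average of $z(x_1),\dots,z(x_N)$, and let $D=\max(0,-\min_t\Phi(x_t))$. With high probability there is no failure, $\|x_t\|_\infty\le n^6$ throughout, $\|\bar z\|_\infty=O(\log n/T)$, and
$$\Phi(y)-\bar z\cdot y\ge-\chi(D+H)\quad\text{for all }y,\tag{5.2}$$
where $\chi=O(\log^2n)$ does not depend on $\Gamma$. The process takes $\tilde O(T|\bar U|)$ queries.

*Proof:* For a fixed $u$, the variable $\lambda$ has density
$$(1+u\cdot z(x+\lambda u))\,e^{-\lambda-\Phi(x+\lambda u)+\Phi(x)} .$$
Substituting $x'=x+\lambda u$ and integrating over $\lambda$, we see that (ii) carries the density $e^{-\Phi}$ into $(1+u\cdot z)e^{-\Phi}$. For fixed $p$, steps (i) and (ii) therefore carry $e^{-\Phi}$ into $(1+h\nabla K(p)\cdot z)e^{-\Phi}$.

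Step (iii) preserves volume, and
$$K(p-hz)\le K(p)-h\nabla K(p)\cdot z+100h^2K(p).$$
So if the density of the unstopped process is at most $C_te^{-\Phi-K}$, one step later it is at most $C_te^{100h^2n^2}e^{-\Phi-K}$. We may take $C_0=e^{11m}$, and then $C_t\le e^{12m}$ for all $t\le N$.

With high probability every $Y$ is $O(\log n)$, and the state stays in $[-n^6,n^6]^{2m}$. The probability of a failure inside this cube is at most $Ne^{12m-H}(2n^6)^{2m}$, which is as small as required.

Without a failure, $K(p_t)\le D+H$, so $\|p_t\|_\infty=O(\log n)$. This bounds $\bar z=(p_0-p_N)/T$.

The exponential of the number of moves minus twice the sum of their conditional probabilities is a supermartingale. With high probability there are thus $O(T(D+H))$ moves, each of length $O(\log n)$. Summation by parts gives
$$\frac1N\sum_tz(x_t)\cdot x_t=\frac1T\Big(p_0\cdot x_0-p_N\cdot x_N+\sum_tp_{t-1}\cdot(x_t-x_{t-1})\Big)=O((D+H)\log^2n).$$
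Averaging the inequalities $\Phi(y)\ge\Phi(x_t)+z(x_t)\cdot(y-x_t)$ proves (5.2).

In a block of $1/h$ steps, each $p_v$ changes by at most $10$. At the start of the block, draw candidates for all its steps with probabilities $he^{\pm p_v+10}$. When a candidate's turn comes, accept it with the ratio that gives the probability in (i). With high probability the block has $\tilde O(m)$ candidates. They are known in advance, so Lemma 1 supplies the greedy bases and the restriction of $\Phi$ to each line. ∎

A *cloud* is a sequence of points produced by such a run, after a change of origin and scale. By Lemma 1, the average of $z_F$ over any translate of a cloud costs another $\tilde O(T|\bar U|)$ queries.

**Lemma 7.** Let $F$ be admissible with $\|z_F\|_\infty\le3$, and let $q$ be a point. Let $\delta\ge n^{-1/2}$, $2\delta\le\lambda\le1$ and $\Lambda/n^{O(1)}\le\varepsilon\le\Lambda/n^2$. With $\tilde O(|\bar U|/\delta)$ queries one finds a partition $U=U^+\cup U^0\cup U^-$, a number $\theta\ge\Lambda/4$, and a cloud of $\ell_\infty$-diameter at most $\varepsilon$ within $2\Lambda$ of $q$, with the following properties. For every point $x$ of the cloud, and for the average $b'$ of $z_F$ over the cloud,

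$$\begin{aligned}
x_v-q_v&\ge\theta+\Lambda/(5n),& b'_v&\le-\lambda+\delta&&(v\in U^+),\\
|x_v-q_v|&\le\theta,&|b'_v|&\le\lambda+\delta&&(v\in U^0),\\
x_v-q_v&\le-\theta-\Lambda/(5n),& b'_v&\ge\lambda-\delta&&(v\in U^-).
\end{aligned}\tag{5.3}$$

*Proof:* Let
$$F_1(x)=F(x)+\lambda\|x-q\|_1+4\sum_v\max(0,|x_v-q_v|-\Lambda).$$
We maintain a point $x$, a vector $e$, and a bound $\gamma$ on the amount by which $F_1(x)-e\cdot x$ exceeds its minimum. Initially $x=q$, $e=0$ and $\gamma=3n\Lambda$.

Put $\Gamma=4\chi H$. Run the process on this function, with origin $x$ and with $\gamma/\Gamma$ as the unit for both arguments and values. If $D\ge H$, move $x$ to the best point visited and multiply $\gamma$ by $1-1/(4\chi)$. Otherwise add $\bar z$ to $e$ and halve $\gamma$, as (5.2) permits.

After $O(\chi\log n)$ runs, $\gamma\le\varepsilon/n^7$. One more run gives a cloud of diameter at most $\varepsilon$, over which $z_{F_1}$ has average $e+\bar z$. For a suitable $T=\tilde O(1/\delta)$, this vector and all earlier vectors $e$ have entries at most $\delta$ in absolute value.

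No coordinate can then be farther than $\Lambda$ from $q$ throughout the cloud. The at most $n$ ranges of the numbers $|x_v-q_v|$ leave free an interval of length $\Lambda/(5n)$ in $[\Lambda/4,\Lambda/2]$. This defines $\theta$ and the partition. Subtracting the slopes of $F_1-F$ gives the bounds on $b'$. ∎

## 6. The Algorithm

Put $\delta_j=10^{-j}n^{-1/3}$ and $\nu=2^{\sqrt{\log n}}$. We maintain a perturbation $\beta\in\mathbb R^E$, initially zero.

The potential is computed by *tasks*, executed one after another. A task has a set $U_0$ of $m$ elements, its own copy of $q$, and an initial scale. The first task has $U_0=E$, $q=0$ and scale $2n\|w\|_\infty+1$. Each task is executed by a call of depth $0$, with active set $U_0$ and target $0$.

A *call* of depth $j$ has an active set $U$ of at most $m_j=m/\nu^j$ elements, a scale $\sigma$, and a target $\tau^*\le\sigma/n^{40}$. It works with

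$$F(x)=G(x)-\beta\cdot x+\sum_{i<j}8\delta_i\|x-y^i\|_1\qquad(x\in\mathbb R^U),\tag{6.1}$$

where the other coordinates of $G$ are fixed at $q$, and $y^i$ is supplied by the ancestor of depth $i$. We call $y^i_v$ a *breakpoint* of $v$ of weight $8\delta_i$. The function is held with size at most $3m_j$.

Write $\delta=\delta_j$ and $k=k_j=\delta_jm_j/(10\nu)$. The call repeats the following *iteration*.

**(i) Cutting.** Put $\sigma'=\sigma/n^{40}$; if this is below $n^{40}\tau^*$, put $\sigma'=\tau^*$ instead. Apply Lemma 7 to $F$ at $q$, with $\Lambda=n^4\sigma$, $\lambda=2\delta$ and $\varepsilon=\sigma'/n^2$.

Translate the cloud by $-t$ on $U^+$ and by $+t$ on $U^-$, and let its first point be the new $q$. Choose $t\in[0,n^3\sigma/10]$ so that $U^+$ and $U^-$ are $\sigma$-separated there. This is possible because the excluded values of $t$ have measure at most $4n^2\sigma$.

Let $b''$ be the average of $z_F$ over the translated cloud. On $U^0$, add $b''-b'$ to $\beta$. On $U^+\cup U^-$, set $\beta$ equal to the average of $z_G$ over that cloud. Remove $U^+$ and $U^-$ from this call and its ancestors. Each nonempty one becomes a new task of scale $\sigma'$, whose minors are prepared now. Put $\sigma=\sigma'$, and return if $\sigma=\tau^*$ or $U$ is empty.

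**(ii) Finding ties.** Put $g=n^6\sigma$ and $R=n^{16}\sigma$. Sort each of the lists $q$ and $w-q$ on $\bar U$. Break them into *fine* clusters at gaps exceeding $g$, and into *coarse* clusters at gaps exceeding $20R$. Choose a largest fine cluster in every coarse cluster.

An element is *medium* if it is outside the chosen clusters in either list. A breakpoint $c$ of $v$ is *near* if $|q_v-c|\le g$, and *medium* if $g<|q_v-c|\le20R$. Elements have weight one. If the medium elements and breakpoints weigh more than $k$ in total, end the iteration.

Otherwise form equations in unknowns $y_v$ ($v\in U$) and one unknown $Y_C$ per fine cluster, with $y_v=q_v$ off $U$:

- an element $v\in\bar U$ with fine clusters $C,C'$ gives $y_v-Y_C=0$ and $y_v-Y_{C'}=w_v$, each of weight one;
- a near breakpoint $c$ of $v$ gives $y_v=c$, with the weight of the breakpoint.

These are difference equations on a multigraph in which one vertex represents the constant zero. For each forest from (VII), solve its equations exactly. Where a component leaves a free constant, fix one $y_v$ at $q_v$. Since $q$ satisfies all equations within $ng$, every solution obtained has $\|y-q\|_\infty\le n^9\sigma$.

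Choose the solution $y$ and the least $\tau_0\ge0$ for which the equations violated by more than $\tau_0$ weigh at most $k$. Put $\tau=\max(\tau_0,n^{40}\tau^*)$. If $\tau>\sigma/n^{40}$, end the iteration.

**(iii) Selecting a small set.** An element or breakpoint is *defective* if it is medium or has an equation violated by more than $\tau$. Let $D$ be the set of defective elements.

Obtain $\hat F(u)$ from $F(y+u)$ by making the remaining ties exact. That is, the two values of a nondefective element become $Y_C$ and $-Y_{C'}$ at $u=0$, and nondefective near breakpoints move to $u_v=0$.

Obtain $F^+$, a function on $\mathbb R^{U-D}$, from $\hat F$ as follows. Place the defective elements far above all others in the first list and far below all others in the second. Move the defective breakpoints far to the right. Define $F^-$ with all directions reversed.

Apply Lemma 7 at the origin to both functions, with $\Lambda=R$, $\lambda=6\delta$ and $\varepsilon=R/n^2$. Let $S^+$ be the upper set found for $F^+$, and $S^-$ the lower set found for $F^-$. Put $S=S^+\cup S^-\cup(D\cap U)$.

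**(iv) Skipping scales.** Set $q=y$. If $S$ is nonempty, make a call of depth $j+1$ on $S$, with $y^j=y$, scale $n^{10}\sigma$ and target $\tau$. Then put $\sigma=n^3\tau$, and return if this is zero.

When all tasks have ended, take each $q_v$ from the last task containing $v$. Apply (VI), with $\varepsilon=n^{-1/3}$, to the matroids of $q$-maximum bases of $M_1$ and of $(w-q)$-maximum bases of $M_2$. Extend the result to bases $B_1,B_2$ of these two matroids. Apply Lemma 5 until $B_1=B_2$.

**Remark.** If $r\le n^{2/3}$, we omit the tasks and apply Lemma 5 at most $r$ times, starting from $q=0$ and two greedy bases.

## 7. Validity of the Algorithm and the Number of Queries

We assume until the final proof that all randomized subroutines succeed.

**Lemma 8.** Within a task, the starting scales of successive iterations, of whatever depths, decrease by a factor of at least $n^{30}$. From the start of an iteration of scale $\sigma$, a coordinate still belonging to the task moves by at most $n^5\sigma$, and by at most $\sigma/n$ after its step (i). This includes its movement in later tasks.

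*Proof:* The next iteration has scale at most $n^{10}\sigma'$ or, after a return, $n^3\tau^*$. Both are at most $\sigma/n^{30}$. Step (i) moves $q$ by at most $2n^4\sigma$, and the assignment in (iv) by at most $n^9\sigma'$. New tasks have scale at most $\sigma/n^{40}$. Sum the geometric series. ∎

Consequently, once a set is removed, the order between its elements and all other elements never changes. By the observation after Definition 3, subgradients can be taken separately on the removed sets and on the remaining set, and then joined. This also holds at the witnesses used below, which lie well inside the regions of separation.

**Lemma 9.** Suppose step (i) starts with a $(\Delta,\kappa)$-solution at scale $\sigma$, where $\Delta\le12\delta_0$. It ends with a $(4\delta,0)$-solution at scale $\sigma'$, and each new task starts with a $(\delta_0,0)$-solution. The change of $\beta$ has $\ell_1$-norm at most $45\delta_0|U^+\cup U^-|+6\kappa$.

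*Proof:* Let $b$ be the subgradient at the witness. Translate the cloud first on $U^+$, obtaining an average $b^*$, and then on $U^-$. At least half of each gap in (5.3) remains, and this exceeds $2\sigma$. By Lemma 2(a), (b),
$$-\Delta|U^+|-\kappa\le b(U^+)\le b^*(U^+)\le b'(U^+)\le-\delta|U^+|,\tag{7.1}$$
$$\delta|U^-|\le b'(U^-)\le b^*(U^-)\le b''(U^-)\le b(U^-)\le\Delta|U^-|+\kappa.\tag{7.2}$$

Put $L=\Delta|U^+\cup U^-|+2\kappa$. Since $b'$ has constant sign on each of $U^+$ and $U^-$, its $\ell_1$-norm on their union is at most $L$. Lemma 2(a) gives $\|b''-b'\|_1\le2L$. The last sum in (6.1) has slopes at most $9\delta_0$. So $\beta$ changes by at most $3L+9\delta_0|U^+\cup U^-|$, as claimed.

After the change, the average subgradient on $U^0$ has entries at most $3\delta$ in absolute value. In particular $\|\beta\|_\infty\le1+12\delta_0$, so the hypothesis $\|z_F\|_\infty\le3$ is preserved. Averaging the subgradient inequalities gives
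$$F(x)\ge F(q)-3\delta\|x-q\|_1-6n\varepsilon .$$
A minimizer of $F(x)+4\delta\|x-q\|_1$ is therefore within $6n\varepsilon/\delta\le\sigma'$ of $q$, and is a witness. For a new task the average subgradient is zero, and the same argument applies. ∎

**Lemma 10.** In step (iii), $|S|\le m_{j+1}$. For each $x$ with $\|x-y\|_\infty\le R$ there is a point $x'$, coordinatewise between $x$ and $y$ and equal to $y$ off $S$, with
$$F(x')\le F(x)+7\delta\|x-x'\|_1+6n\tau.\tag{7.3}$$

*Proof:* The defective elements and breakpoints weigh at most $2k$. The nondefective values of a coarse cluster coincide in $\hat F$, and those of different coarse clusters are more than $10R$ apart. Every nondefective breakpoint is at zero or more than $10R$ from zero. Hence, for $\|u\|_\infty\le4R$, the vector $z_{F^+}(u)$ depends only on the order and the signs of the entries of $u$.

<1: Size> By Lemma 9, $F$ has a subgradient bounded by $4\delta$ at a point within $2n^9\sigma$ of $y$. Write it as an average of nearby values of $z_F$. In each, move the defective elements and breakpoints as in the definition of $F^+$. By (I), the entries on $U-D$ change by at most $4k$ in total. The resulting orders refine those of $F^+$ at the origin. We thus obtain $b\in\partial F^+(0)$ with $b(S^+)\ge-4\delta|S^+|-4k$.

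Lemma 2(b) and (5.3) give $b(S^+)\le-5\delta|S^+|$. So $|S^+|\le4k/\delta$, and likewise for $S^-$. Thus $|S|\le10k/\delta=m_{j+1}$.

<2: Truncation> Put $u=x-y$. For $t>0$ let $X_t=\{v\notin S^+\cup D:u_v>t\}$, and let $u^t$ be $u$ with its entries on $X_t$ lowered to $t$. Suppose $t$ is not an entry of $u$.

For a point $p$ of the cloud found for $F^+$, and small $s>0$, the point $p'=R1_{S^+}+sp$ has the same order and signs as $p$. Moreover $u^t-p'$ exceeds some positive threshold exactly on $X_t$. Using (I) and then Lemma 2(b),
$$z_{\hat F}(u^t)(X_t)\ge z_{F^+}(u^t)(X_t)\ge z_{F^+}(p')(X_t)=z_{F^+}(p)(X_t).$$
By (5.3), the average of the last expression over the cloud is at least $-7\delta|X_t|$.

Integrate over $t$. Setting the positive entries of $u$ outside $S^+\cup D$ to zero increases $\hat F$ by at most $7\delta$ times their sum. Treat the negative entries outside $S^-\cup D$ in the same way. Finally, $|\hat F(u)-F(y+u)|\le3n\tau$, which gives (7.3). ∎

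**Lemma 11.** At the start of each iteration, and on return, $q$ is a $(\Delta,\kappa)$-solution at the current scale. Here $\Delta=10\delta$, except that $\Delta=120\delta$ at the start of a call of positive depth. If $s$ elements have been removed since the call began, then $\kappa$ plus the total $\ell_1$-variation of $\beta$ since then is at most $Q_j\delta_0s$, where $Q_j\le Q_0=n^{o(1)}$.

*Proof:* We use induction along the execution. The first task starts correctly by §2, and the others by Lemma 9. That lemma also covers step (i). It remains to examine step (iv).

<1: Start of the inner call> The witness $\tilde x$ minimizes $F(x)-e\cdot x$ for some $\|e\|_\infty\le4\delta$. Put $t=\|\tilde x-y\|_\infty$. For any $x$ equal to $y$ off $S$, let $c$ be the truncation of $x-\tilde x$ to $[-t,t]$. Then $\tilde x+c$ equals $y$ off $S$, and by Lemma 2(c) its value is no larger than that of $x$. So the restriction to $S$ has a minimizer within $2t\le n^{10}\sigma$ of $y$. With the new term of (6.1), this witnesses a $(12\delta,0)$-solution, and $12\delta=120\delta_{j+1}$.

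<2: Return of the inner call> Suppose it removed $s'$ elements, and put $Q=Q_{j+1}$. For the moment, let $F$ and $U$ be as they were before the call.

Join the final witness on the surviving elements with the witnesses of the removed sets. This gives a point $\tilde x$, equal to $y$ off $S$ and within $R/2$ of $y$. There the restriction of $F(x)+8\delta\|x-y\|_1$ to $S$ has a subgradient $e+e'$ with
$$\|e\|_\infty\le\delta,\qquad\|e'\|_1\le\kappa_1:=(Q+10)\delta_0s' .$$
Indeed, $e'$ collects the final $\kappa$ of the inner call, its change of $\beta$, and at most $10\delta_0$ for each removed element. If $S$ is empty, take $\tilde x=y$.

Extend $e$ by zeros, and put $F'(x)=F(x)+8\delta\|x-y\|_1-e\cdot x$. Let $\mathcal B$ be the cube of radius $R$ about $y$. Let $x^*$ minimize $F'$ among the points of $\mathcal B$ equal to $y$ off $S$. By (7.3),
$$F'(x^*)\le\min_{\mathcal B}F'+6n\tau .$$

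For $x\in\mathcal B$, put $t=\|x-\tilde x\|_\infty$, and let $c$ be the truncation of $x^*-x$ to $[-t,t]$. Then $x^*-c\in\mathcal B$, while $x+c$ equals $y$ off $S$ and is within $2t$ of $\tilde x$. By Lemma 2(c),
$$F'(x)\ge F'(x+c)+F'(x^*-c)-F'(x^*)\ge F'(\tilde x)-2\kappa_1t-6n\tau .$$

Hence a minimizer of $F'(x)+2\kappa_1\|x-\tilde x\|_\infty+\delta\|x-\tilde x\|_1$ over $\mathcal B$ lies within $6n\tau/\delta\le n^2\tau$ of $\tilde x$, in the interior of $\mathcal B$. There $F$ has a subgradient that is the sum of a vector bounded by $10\delta$ and a vector of $\ell_1$-norm at most $2\kappa_1$.

Now pass to the new $\beta$ and discard the removed coordinates. We obtain a $(10\delta,\kappa)$-solution at scale $n^3\tau$, with $\kappa\le(3Q+20)\delta_0s'$.

<3: The constants> The next step (i) replaces this $\kappa$ by a variation of at most $6\kappa$, besides $45\delta_0$ per element it removes. So $Q_j=19Q_{j+1}+165$ suffices, starting from zero below the deepest level. The depth is at most $\log_\nu n=\sqrt{\log n}$, whence $Q_0=n^{o(1)}$. ∎

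**Lemma 12.** A task on $m$ elements ends after polynomially many iterations and $m\,n^{2/3+o(1)}$ queries.

*Proof:* Consider any finite initial part of its execution, and let $q^*$ be the last value of its copy of $q$. Consider the lists $q^*$ and $w-q^*$ on the at most $3m$ elements of the task's minors. Breaking a list at gaps exceeding $h$ gives its *$h$-clusters*.

For a window $(h,h']$, choose a largest $h$-cluster in each $h'$-cluster. *Mark* the elements outside the chosen clusters, separately for the two lists. Mark also each breakpoint $c$ of an element $v$ with $h<|q^*_v-c|\le h'$. The $h$-cluster of a marked element is at most half of its $h'$-cluster. So over disjoint windows an element is marked at most $\log_2n$ times per list, and a breakpoint at most once.

Take an iteration of starting scale $\sigma$ that is followed by at least two more in the same call. Let $\sigma^+$ be the starting scale of the next one, so that $\sigma^+\ge n^{80}\tau^*$. Give the iteration the window $(h,\sigma]$, where $h=\sigma^+/n^{50}$. We claim that its marked elements and breakpoints weigh at least $k/(\alpha+1)$. By Lemma 8, each coarse cluster of step (ii) lies in one $\sigma$-cluster, so its unmarked members have final values within $nh$ of each other.

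Suppose first that the medium weight exceeded $k$. Then step (iv) was not executed, and $\|q^*-q\|_\infty\le g/n$ by Lemma 8. The unmarked members of a coarse cluster therefore lie in one fine cluster. Thus the coarse cluster has at least as many marked members as members outside its largest fine cluster. Every medium breakpoint is marked as well. The claim follows.

Otherwise $\tau$ was computed. Whether or not step (iv) was executed, $\tau>\sigma^+/n^{40}\ge n^{40}\tau^*$, so $\tau_0=\tau>n^3h$. The coordinates outside $U$ move only after the call returns, and then by at most $n^8\tau^*\le h$. Hence $q^*$ on $U$, with suitable values $Y_C$, satisfies every unmarked equation within $(n+1)h$.

If an equation and all those on its forest path are unmarked, the forest solution satisfies it within $n^3h$. By (VII), for some forest the other equations weigh at most $\alpha+1$ times the marked weight. As $\tau_0>n^3h$, they weigh more than $k$. This proves the claim.

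Let $I_j$ count the iterations of depth $j$, and put $P_j=I_jk_j$. By Lemma 8, windows of depth $j$ whose iterations are at least three apart are disjoint. There are at most $I_{j-1}$ calls of depth $j\ge1$. The breakpoints created at depth $i$ weigh at most $8\delta_im_{i+1}I_i=80P_i$ in total. Therefore
$$P_j\le O(\alpha)\Big(m\log n+\sum_{i<j}P_i\Big).$$
Since $j\le\sqrt{\log n}$, we get $P_j\le m\,n^{o(1)}$. This holds for every initial part, so the task ends.

An iteration of depth $j$ costs $\tilde O(m_j/\delta_j)=\tilde O(\nu k_j/\delta_j^2)$ queries. Summing over all iterations proves the lemma. ∎

**Theorem 3.** With high probability, the tasks take $n^{5/3+o(1)}$ queries in total and produce a point $q$ at which $G$ has a subgradient of $\ell_1$-norm at most $n^{2/3+o(1)}$.

*Proof:* Put $\eta=1/(2Q_0)$. We show that a task on $m$ elements creates only tasks on at most $(1-\eta)m$ elements. This is clear at positive depth, and also once $\eta m$ elements have been removed.

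In the remaining case, consider step (i) at depth zero, with the subgradient $b$ at the witness. On $U_0$, and on each removed set, the sum of $z_G$ is constant and equals the sum of $\beta$ at the creation of the corresponding task. So $|b(U)|$ is at most the variation of $\beta$ so far. By Lemma 11, $\kappa+|b(U)|\le\delta_0m/2$. Now (7.1) gives
$$\delta_0|U^+|\le b(U-U^+)-b(U)\le10\delta_0(m-|U^+|)+\delta_0m/2 .$$
Thus $|U^+|\le21m/22\le(1-\eta)m$. The same follows for $U^-$ from (7.2).

Each element therefore belongs to $O(\eta^{-1}\log n)$ tasks, and the sizes of all tasks sum to $n^{1+o(1)}$. Lemma 12 gives the query bound.

Every task ends at scale zero or with no active elements. Join the final subgradients on the surviving sets, as Lemma 8 permits. This gives a subgradient of $G(x)-\beta\cdot x$ at the final point. By Lemma 11, both this subgradient and $\beta$ have $\ell_1$-norm at most $\delta_0n^{1+o(1)}$. ∎

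*Proof of Theorem 1:* For $r\le n^{2/3}$, use the Remark and Lemma 5. Otherwise let $q$ be given by Theorem 3. The subgradient is $x_1-x_2$, where $x_1$ and $x_2$ lie in the base polytopes of the two matroids of optimal bases.

The coordinatewise minimum of $x_1$ and $x_2$ lies in both independent-set polytopes, and its entries sum to $r-\|x_1-x_2\|_1/2$. By (IV) and (VI), the bases found after the tasks satisfy $|B_1-B_2|\le n^{2/3+o(1)}$. Finding them takes $O(n^{2/3})$ greedy computations, each with $O(n)$ queries, since optimizing over optimal bases only changes the breaking of ties.

Lemma 5 is then applied at most $n^{2/3+o(1)}$ times. The resulting common base has weight $G(q)$ for the final $q$, and is therefore optimal.

Two greedy computations and two further queries verify this certificate. We restart if a subroutine reports failure, the bound on queries or steps is exceeded, or the verification fails. The output is then always correct, and the expected number of attempts is $O(1)$. ∎
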